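# Neural Networks for Sparse Optimization: The Number of Neurons Needed to Remove Spurious Minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neural networks for $\ell_0$-regularized problems are built on exact continuous relaxations, which keep the global minimum and remove some local minimizers. In this paper, we ask how much a relaxation can remove when it may be nonseparable and use extra neurons and constraints. We construct one dictionary with $n$ columns for which every exact smooth relaxation of polynomial size on the unit box fails. Under a constraint qualification, some input produces a second-order stationary point that is worse than the optimum by a factor $n^{1-o(1)}$. This holds even if the relaxation is designed for that dictionary with unlimited computation, and it needs no complexity assumption. For nondegenerate relaxations the point is a strict local minimizer, so it traps every descent network started nearby. For regular relaxations of unconstrained least squares that are affine in all the data, the answer is sharp. With $d$ neurons the best worst-case factor is asymptotically $n/(e\ln d)$, for $d$ superpolynomial and subexponential in $n$, and we give a network that attains it. Removing every spurious stationary point takes exactly $(n+2)2^{n-1}-1$ neurons.**

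***Index Terms*—sparse optimization, neural network, exact continuous relaxation, spurious local minimizer, lower bound.**

## I. Introduction

Feature selection and sparse approximation lead to the problem

$$\min\ f_\theta(x):=l_\theta(x)+\lambda\|x\|_0\qquad\text{s.t. } x\in\mathcal X,\tag{1}$$

where $\lambda>0$, $\|x\|_0$ counts the nonzero entries of $x$, and $\mathcal X\subseteq\mathbb R^n$ is a box, possibly unbounded. We take

$$l_\theta(x)=x^TQx-2c^Tx,\qquad \theta=(Q,c),\quad Q\succ0.$$

Up to a constant this is $\|Ax-b\|^2$, with dictionary $A$, weights $Q=A^TA$ and input $c=A^Tb$. A lower bound for these losses also binds any scheme that covers all convex losses.

Since Hopfield and Tank [2], networks for such problems have been designed by choosing a continuous energy with the right minimum and descending it. Li, Qin and Bian [1] smooth the capped-$\ell_1$ relaxation, which is exact by [3]. They show that their network accumulates only at critical points of this relaxation. They stress that the relaxation discards some local minimizers of (1), and that their network needs $n$ neurons on a general box, where [4] needs $2n$. But the zero vector is always one of these critical points, however poor it is. This raises the question studied here: can a better relaxation, with more neurons, remove all the poor ones?

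Exact separable penalties were classified in [6], with CEL0 [5] as the extreme case, and quadratic envelopes were studied in [7]. Zhang, Wainwright and Jordan [8] showed that coordinate-separable penalties have statistically poor local minimizers. Levin, Kileel and Boumal [9] described how smooth parametrizations affect stationary points. These works do not bound the dimension that a good nonseparable energy must have. Hardness results for sparse regression [10]–[12] rest on complexity assumptions. Unconditional size bounds are known for linear and semidefinite formulations [13]–[17], but those formulations are convex. We know of no earlier size bound for nonconvex exact relaxations of (1). The closest discrete analogue is the study of exact neighborhoods in local search [18].

Our contributions are as follows. First, we prove that every exact relaxation of polynomial size has a stationary point that is $n^{1-o(1)}$ times worse than the optimum (Theorem 4.1). The relaxation may have any smooth constraints under which minimizers satisfy the usual necessary conditions, and it may depend on the dictionary in any way. For comparison, ignoring the $\ell_0$ term loses a factor of at most $n$. Second, for regular relaxations that are affine in $(Q,c)$, we find the tradeoff between dimension and quality, including its leading constant (Theorem 4.2). Third, we find the exact dimension at which all spurious points can be removed (Theorem 4.3).

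Section II gives the definitions and two quoted results. Section III constructs the network behind the upper bounds. Section IV states the main theorems, Section V gives examples, and Section VI concludes. All proofs are in Section VII.

**Notation:** $[n]=\{1,\dots,n\}$, $e_i$ is the $i$th unit vector, $\mathbf 1$ is the all-ones vector, and $\circ$ is the entrywise product. $c_S$ and $Q_{SS}$ are restrictions to an index set $S$, and $F^+$ is the pseudoinverse of $F$. $\mathrm{Ent}$ is Shannon entropy in natural logarithms. We write $f^*_\theta=\min_{\mathcal X}f_\theta$ and $l^*_\theta=\min_{\mathcal X}l_\theta$.

## II. Preliminary Results

### A. Definitions and properties

We use two kinds of data family $\Theta$, each with a base point $\theta_0$.

- A *fixed-dictionary family* is $\{Q\}\times\{c:\|c\|<R\}$ with $0<R\le\infty$ and $\theta_0=(Q,0)$. Here $\mathcal X$ is $[0,1]^n$ or $\mathbb R^n$.
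- The *standardized family* consists of all $(Q,c)$ with $Q\succ0$ and $Q_{ii}=1$. Here $\mathcal X=\mathbb R^n$ and $\theta_0=(I,0)$, and we rescale so that $\lambda=1$.

Interiors are taken in the affine hull of $\Theta$. Let
$$\mathcal C=\{\theta\in\Theta:f_\theta^*=0\}$$
be the set of data for which $x=0$ solves (1). Every $(Q,0)\in\Theta$ is interior to $\mathcal C$.

*Definition 2.1:* An *exact relaxation* over $\Theta$ is a program

$$\min_{z\in\mathbb R^p}E(z,\theta)\quad\text{s.t. } g_i(z)\le0\ (i\le p_1),\quad h_j(z)=0\ (j\le p_2),\tag{2}$$

whose minimum is attained and equals $f^*_\theta$ for every $\theta\in\Theta$. All functions are $C^2$ in $z$, and $E$ is affine in $\theta$. The *size* of (2) is $N=p+p_1$.

The functions need not be efficiently computable. Over a fixed-dictionary family they may depend on $Q$ arbitrarily, and only the input $c$ must enter affinely. Kinks such as those of capped-$\ell_1$ are expressed through constraints (Example 5.1).

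*Definition 2.2:* A feasible $z$ is *second-order stationary* for $\theta$ if there are multipliers $\mu_i\ge0$ for the active inequalities and $\alpha_j\in\mathbb R$ such that $\mathcal L=E+\sum\mu_ig_i+\sum\alpha_jh_j$ satisfies

$$\nabla_z\mathcal L=0,\qquad \nabla_z^2\mathcal L\succeq0\ \text{ on }\mathcal T(z).\tag{3}$$

Here $\mathcal T(z)$ is the orthogonal complement of the gradients of all active constraints. We call $z$ *strictly stationary* if, in addition, all these $\mu_i$ are positive and the Hessian is positive definite on $\mathcal T(z)$.

A strictly stationary point is a strict local minimizer, by the standard sufficient condition. A continuous feasible trajectory along which $E$ does not increase stays near such a point if it starts close enough.

*Definition 2.3:* The relaxation is

- *qualified* if its global minimizers are second-order stationary;
- *regular* if the active constraint gradients are linearly independent at every feasible point, in which case its *dimension*, or number of neurons, is $d=p-p_2$;
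- *nondegenerate* if some global minimizer for the single instance $\theta_0$ is strictly stationary.

Regular relaxations are qualified, and so are all relaxations with polyhedral constraints.

We measure quality after normalizing the loss to have minimum zero:

$$\rho(z,\theta)=\frac{E(z,\theta)-l^*_\theta}{\max\{\lambda,\ f^*_\theta-l^*_\theta\}}.\tag{4}$$

The *worst ratio* of (2) is the supremum of $\rho(z,\theta)$ over $\theta\in\Theta$ and second-order stationary $z$.

### B. Two quoted results

The *psd rank* of a nonnegative matrix $(m_{ij})$ is the least order of real matrices $X_i,Y_j\succeq0$ with $m_{ij}=\langle X_i,Y_j\rangle$. In the complete graph $K_r$, let $\delta(U)$ be the set of edges leaving a vertex set $U$.

*Proposition 2.1:* [16] Fix $0<\varrho<1$. Consider the matrix with entries $|M\cap\delta(U)|-1+\varrho$, indexed by the odd vertex sets $U$ and the perfect matchings $M$ of $K_r$. Its psd rank is $2^{\Omega(r)}$ as even $r\to\infty$.

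*Proposition 2.2:* [19] For symmetric $X$, the map $Z\mapsto\operatorname{tr}\exp(X+\log Z)$ is concave on the positive definite matrices.

Proposition 2.1 is used only for Theorem 4.1, and Proposition 2.2 only for Theorem 4.2.

## III. Proposed Neural Network

This section concerns the standardized family.

### A. Energy function

For $\eta\in\mathbb R^n$ and a vector $\varphi$ of $n$ angles, let

$$E_0(\eta,\varphi)=l_\theta(\eta\circ\sin\varphi)+\sum_{i=1}^n\left(\eta_i^2\cos^2\varphi_i+\sin^2\varphi_i\right).$$

Minimizing with $x=\eta\circ\sin\varphi$ fixed gives the CEL0 relaxation [5].

Let $\mathcal F$ be a collection of nonempty subsets of $[n]$. For each $S\in\mathcal F$, add neurons $\xi_S\in\mathbb R^S$ and $\omega_S\in\mathbb R$. The relaxation is

$$\begin{aligned}\min\quad&E=\omega_0^2E_0(\eta,\varphi)+\sum_{S\in\mathcal F}\left(\xi_S^TQ_{SS}\xi_S-2\omega_Sc_S^T\xi_S+|S|\omega_S^2\right)\\ \text{s.t.}\quad&\omega_0^2+\sum_{S\in\mathcal F}\omega_S^2=1.\end{aligned}\tag{5}$$

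This is a squared-variable form of the usual disjunctive construction. Its dimension is $2n+\sum_{S\in\mathcal F}(|S|+1)$.

In the *complete version*, $\mathcal F$ contains every nonempty set, $(\eta,\varphi)$ is deleted, and $E_0$ is replaced by $0$. The dimension is then $(n+2)2^{n-1}-1$.

### B. Neural network model

Let $J$ be the coordinate projector onto the variables $\omega$. The network is

$$\dot z=-\left(I-Jzz^TJ\right)\nabla_zE(z,\theta),\qquad \|Jz(0)\|=1.\tag{6}$$

*Proposition 3.1:* Both versions of (5) are exact, regular and nondegenerate. Every second-order stationary point satisfies

$$E\le\min\Big\{E_0,\ \min_{S\in\mathcal F}\big(|S|-c_S^TQ_{SS}^{-1}c_S\big)\Big\}.\tag{7}$$

Every solution of (6) is global and converges. For almost every initial point, its limit is second-order stationary.

## IV. Analysis of Stable States

All our lower bounds start from one observation: exactness forces a single state to represent $x=0$ for all data at once.

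*Proposition 4.1:* Let (2) be a qualified exact relaxation and $z_0$ a global minimizer for $\theta_0$. Let $K\subseteq\Theta$ be the set of data for which $z_0$ is second-order stationary.

(i) $E(z_0,\theta)=0$ for all $\theta$. The set $K$ is convex and contains $\mathcal C$.

(ii) Within $\Theta$, the set $K$ is the projection of a set given by linear equations and a linear matrix inequality of order at most $N$.

(iii) If (2) is regular, then $K=\{\theta\in\Theta:\mathcal H(\theta)\succeq0\}$. Here $\mathcal H$ is affine, has order at most $d$, and is positive definite on the interior of $\mathcal C$.

(iv) If $z_0$ is strictly stationary for $\theta_0$, then $K$ lies in the closure of an open set of data for which $z_0$ is a strict local minimizer.

Our main theorem concerns the box $[0,1]^n$, which is used in the feature selection experiment of [1].

*Theorem 4.1:* For every large $n$, there are $\lambda>0$ and a fixed-dictionary family on $\mathcal X=[0,1]^n$ with the following property. Every qualified exact relaxation of size $N\le n^{(\ln n)^{1/5}}$ has worst ratio at least $n^{1-o(1)}$. The $o(1)$ term depends only on $n$.

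Over the standardized family we can determine the leading constant.

*Theorem 4.2:* Let $\rho^*(n,d)$ be the infimum of the worst ratios of regular exact relaxations of dimension at most $d$ over the standardized family. Then

$$\max_{1\le k<n}\frac{(n-k)\,d^{-1/k}}{k+1}\ \le\ \rho^*(n,d)\ \le\ 2+\frac{n}{e\ln\big(d/(6n^3)\big)},\tag{8}$$

where the upper bound holds for $d>6n^3$ and is achieved by (5). In particular, if $\ln n=o(\ln d)$ and $\ln d=o(n)$, then

$$\rho^*(n,d)=(1+o(1))\,\frac{n}{e\ln d}.$$

*Remark 4.1:* In both lower bounds the poor point is $z_0$, and $\rho(z_0,\cdot)$ is continuous. So for a nondegenerate relaxation, Proposition 4.1(iv) gives a *strict local minimizer*, on an open set of data, whose ratio exceeds any given number below the stated bound.

Call a relaxation *benign* if, for every $\theta\in\Theta$, all its second-order stationary points are global minimizers.

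*Theorem 4.3:* Let $n\ge2$. The least dimension of a benign regular exact relaxation over the standardized family is

$$(n+2)2^{n-1}-1.$$

Moreover, fix $Q=(1+\epsilon)I-\epsilon\mathbf 1\mathbf 1^T$ with $0<\epsilon\le1/(2n^2)$. Over its fixed-dictionary family with $\mathcal X=\mathbb R^n$, $\lambda=1$ and $R=\infty$, every benign regular exact relaxation has dimension at least $2^{n+1}-2$.

Thus exponentially many neurons are needed even for one known dictionary that is arbitrarily close to orthonormal.

## V. Examples

*Example 5.1:* On $\mathcal X=[0,1]^n$, the capped-$\ell_1$ relaxation used in [1] is the partial minimum over $v$ of

$$E(x,v)=l_\theta(x)+\lambda\sum_{i=1}^n\left(1-v_i+v_ix_i/\nu\right),\qquad (x,v)\in[0,1]^{2n}.$$

This program is regular and has size $6n$. By [3], it is exact over a bounded fixed-dictionary family when $\nu$ is small. It is nondegenerate, because for $c=0$ the multipliers at $(x,v)=(0,\mathbf 1)$ are $\lambda/\nu$ and $\lambda$. Theorem 4.1 applies to it and to every qualified exact refinement of polynomial size.

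*Example 5.2:* In the standardized family take $n=2$, $Q_{12}=-0.99$ and $c=(0.9,0.9)^T$. Then $l^*_\theta=-162$ and $f^*_\theta=-160$. The quadratic part of $E_0$ at the origin is $\sum_i(\eta_i^2-1.8\eta_i\varphi_i+\varphi_i^2)$. So the origin is a strict local minimizer of $E_0$, with ratio $81$.

By Theorem 4.3, a benign regular relaxation for two features needs exactly $7$ neurons. For eight features it needs $1279$. For $10^4$ features and $10^9$ neurons, (8) with $k=20$ still gives a ratio above $168$.

## VI. Conclusions

A polynomial number of extra neurons and constraints cannot remove the poor stationary points of a qualified exact relaxation of (1), even with unlimited preprocessing of the dictionary. For regular relaxations of standardized least squares, we found the asymptotically sharp tradeoff and the exact dimension needed for a benign landscape.

The results have limits. They are worst-case statements about the existence of traps, and they do not bound the basins of attraction. They use equality of optimal values and affine dependence on the input. We give no bound on the condition number of the dictionary in Theorem 4.1. It remains open whether a ratio $n^{1-\varepsilon}$ persists there up to size $\exp(n^{\delta})$.

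## VII. Appendix

### A. Proof of Proposition 3.1

Let $X_1,\dots,X_n$ be independent, with $X_i=\eta_i/\sin\varphi_i$ with probability $\sin^2\varphi_i$ and $X_i=0$ otherwise. The mean of $X_i$ is $\eta_i\sin\varphi_i$ and its variance is at most $\eta_i^2\cos^2\varphi_i$. Since $Q_{ii}=1$, we get $E_0\ge\mathbb Ef_\theta(X)\ge f^*_\theta$. Equality is attained with $\varphi_i\in\{0,\pi/2\}$.

The term of (5) indexed by $S$ is at least $\omega_S^2f_\theta(\xi_S/\omega_S)$ if $\omega_S\ne0$, and it is nonnegative otherwise. Hence $E\ge f_\theta^*$. Equality is attained with $\omega_0=1$ or, in the complete version, on the block of an optimal support. This proves exactness.

Regularity is clear. At $\theta_0$, take $\omega_0=1$ and all other variables zero. The quadratic part of $E$ there is $\|\eta\|^2+\|\varphi\|^2+\sum_S(\|\xi_S\|^2+|S|\omega_S^2)$, which proves nondegeneracy.

For fixed $(\eta,\varphi)$, write $E=u^TMu$ with $u=(\xi,\omega)$. At a second-order stationary point, $(M-EJ)u=0$, and $M-EJ\succeq0$ on the hyperplane $(Ju)^\perp$. This hyperplane does not contain $u$, so $M-EJ\succeq0$ on the whole space. Testing on $\omega_0=1$ and on $(\xi_S,\omega_S)=(Q_{SS}^{-1}c_S,1)$ gives (7).

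Along (6), both $E$ and $E_0$ are nonincreasing. Since $Q\succ0$, the variables $\eta$ and $\xi$ stay bounded. With the angles taken modulo $2\pi$, each solution is a precompact trajectory of an analytic gradient flow. So it is global, and it converges by Łojasiewicz's theorem [20].

The time-one map is a local diffeomorphism. A critical point that violates (3) is an unstable fixed point of this map. The initial points that converge to such points form a null set [21]. ∎

### B. Proof of Proposition 4.1

(i) Near $\theta_0$ we have $E(z_0,\theta)\ge f^*_\theta=0$, with equality at $\theta_0$. An affine function with this property vanishes identically. So $z_0$ is a global minimizer for every $\theta\in\mathcal C$, which gives $\mathcal C\subseteq K$. Convexity follows from (ii).

(ii) The gradient and Hessian in (3) at $z_0$ are affine in $(\theta,\mu,\alpha)$. The conditions $\mu\ge0$ and $\nabla^2\mathcal L\succeq0$ on $\mathcal T(z_0)$ form one block-diagonal inequality of order at most $N$.

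(iii) The vector $\nabla_zE(z_0,\theta)$ lies in the span of the active gradients for $\theta\in\mathcal C$, and hence for all $\theta$. By linear independence, the multipliers are affine functions of $\theta$. The inequality in (ii) then involves only $\theta$ and has order $d$. Call its matrix $\mathcal H(\theta)$.

Suppose $\mathcal H(\theta_1)u=0$ at an interior point $\theta_1$ of $\mathcal C$. As in (i), $u^T\mathcal H(\theta)u$ vanishes identically. So $\mathcal H(\theta)u=0$ near $\theta_1$, and hence everywhere. Removing this common kernel gives (iii).

(iv) If $\theta\in K$ and $0<t<1$, averaging the multipliers shows that $z_0$ is strictly stationary for $(1-t)\theta+t\theta_0$. The union of the sets $(1-t)\operatorname{int}K+t\theta_0$ is the required open set. ∎

### C. Proof of Theorem 4.1

We encode perfect matchings by vectors with $n^{o(1)}$ nonzero entries. We then show that a nonnegative vector in their span must have $n^{1-o(1)}$ nonzero entries if it badly violates an odd-cut inequality. This makes $x=0$ optimal for a family of inputs to which Proposition 2.1 applies.

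The short hashes in Step 1 follow an idea from parameterized inapproximability [22]. Step 2 is the standard random lossless expander, with the ordering argument of [23]. The entropy increment in Step 3 is related to correlation rounding [24].

Put $\kappa=\ln n$ and

$$B=\lceil\kappa^{1/4}\rceil,\quad w=\lceil\kappa^{0.96}\rceil,\quad r=2wB,\quad L=e^{\kappa^{0.7}},\quad D=\lceil2\kappa^2\rceil,\quad T=\lceil\kappa^{0.85}\rceil.$$

Let $q$ be a prime in $[BL^2\kappa,\,4BL^2\kappa]$. Throughout, $n$ is large and $U$ denotes an odd vertex set of $K_r$.

**Step 1: a local encoding.** Let $\Sigma$ be the set of matchings with $w$ edges, so $|\Sigma|\le r^{2w}=n^{o(1)}$. Identify the elements of $\Sigma$ with distinct polynomials over $\mathbb F_q$ of degree less than $\kappa$. Let $\mathcal M\subseteq\Sigma^B$ consist of the tuples of pairwise vertex-disjoint matchings. Their unions are exactly the perfect matchings of $K_r$.

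For $\sigma\in\mathcal M$, define a $0/1$ vector $y^\sigma$ made of the following tables:

- for each $i<j$, the point mass at $(\sigma_i,\sigma_j)$ on $\Sigma^2$;
- for each $t\in\mathbb F_q$, the point mass at $(\sigma_1(t),\dots,\sigma_B(t))$ on $\mathbb F_q^B$.

The length of $y^\sigma$ is $m=\binom B2|\Sigma|^2+q^{B+1}=n^{o(1)}$.

Let $V_0$ be the span of the vectors $y^\sigma$. Every linear identity satisfied by all of them holds on $V_0$. So the tables of $y\in V_0$ have a common total $|y|$ and consistent marginals $y_j$ on $\Sigma$. The pair tables vanish on intersecting pairs. Their images under evaluation at $t$ are the pair marginals of table $t$. Put

$$\mathrm{cut}_U(y)=\sum_{j=1}^B\sum_{a\in\Sigma}y_j(a)\,|a\cap\delta(U)|.$$

We claim that if $y\in V_0$, $y\ge0$ and $|y|=1$, then

$$\sum_{j=1}^B\mathrm{Ent}(y_j)\ge\frac{\ln L}{B}\big(1-\mathrm{cut}_U(y)\big).\tag{9}$$

Call $a$ *heavy* for $j$ if $y_j(a)\ge1/L$, and let $\tau_j$ be the mass of the other values. Each $j$ has at most $L$ heavy values, and two distinct polynomials agree at fewer than $\kappa$ points. So there is a $t$ at which evaluation is injective on each of the $B$ heavy sets.

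Draw $(\beta_1,\dots,\beta_B)$ from table $t$. Let $\hat\sigma_j$ be the heavy value for $j$ with $\hat\sigma_j(t)=\beta_j$, if there is one. By consistency with the pair table, $\hat\sigma_i$ and $\hat\sigma_j$ exist and are disjoint with probability at least $1-\tau_i-\tau_j$. Thus $\hat\sigma\in\mathcal M$ with probability at least $1-(B-1)\sum_j\tau_j$. In that event some $\hat\sigma_j$ meets $\delta(U)$, because $U$ is odd.

The probability that $\hat\sigma_j$ exists and meets $\delta(U)$ is at most $\tau_j+\sum_ay_j(a)|a\cap\delta(U)|$. Hence $1\le\mathrm{cut}_U(y)+B\sum_j\tau_j$. Since $\mathrm{Ent}(y_j)\ge\tau_j\ln L$, this proves (9).

**Step 2: compression that preserves entropy.** Let $\mathcal U$ be the set of words of length at most $T$ over $[B]\times[D]$, so $|\mathcal U|=n^{o(1)}$. Put

$$W=\left\lfloor \frac n{m|\mathcal U|}\right\rfloor,\qquad s=\left\lfloor\frac W{8\kappa}\right\rfloor=n^{1-o(1)}.$$

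We claim that there are maps $C_1,\dots,C_D:[W]\times\Sigma\to[W]$ such that every distribution $\pi$ on $[W]\times\Sigma$ with at most $s$ atoms satisfies

$$\frac1D\sum_{i=1}^D\mathrm{Ent}(C_i\pi)\ge\mathrm{Ent}(\pi)-2,\tag{10}$$

where $C_i\pi$ is the image distribution.

Choose the maps uniformly at random. For a set of $j\le s$ points, reveal its $Dj$ values in turn. Each value repeats an earlier value of the same map with conditional probability at most $s/W$. With $\ell=\lceil Dj/\kappa\rceil$, the probability of at least $\ell$ repeats is at most

$$\binom{Dj}{\ell}(s/W)^\ell\le(e\kappa s/W)^\ell\le e^{-2\kappa j}.$$

There are at most $n^j=e^{\kappa j}$ such sets. So we can fix maps for which every set of $j\le s$ points has at most $Dj/\kappa$ repeats.

Order the atoms of $\pi$ by decreasing mass. Draw an atom from $\pi$ and, independently, a uniform $i\in[D]$. Applying the repeat bound to each initial segment and summing by parts, the atom collides under $C_i$ with an earlier atom with probability at most $1/\kappa$. By Fano's inequality, its entropy given $i$ and its image is at most $\ln2+(\ln s)/\kappa\le2$. This is (10).

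**Step 3: the global encoding.** Define maps $\phi_u:\mathcal M\to[W]$ for $u\in\mathcal U$ by

$$\phi_\emptyset=1,\qquad\phi_{u(j,i)}(\sigma)=C_i(\phi_u(\sigma),\sigma_j).$$

Let $x^\sigma\in\{0,1\}^n$ have one block of length $m$ for each $(u,v)\in\mathcal U\times[W]$. The block equals $y^\sigma$ if $v=\phi_u(\sigma)$ and is zero otherwise. Any remaining coordinates are zero. Then $\|x^\sigma\|_0\le k:=m|\mathcal U|=n^{o(1)}$.

Let $V$ be the span of the vectors $x^\sigma$. For $x\in V$, each block $x(u,v)$ lies in $V_0$. Also $\sum_vx(u,v)=\bar y$ for every $u$, where $\bar y:=x(\emptyset,1)$, and

$$\big|x(u(j,i),v')\big|=\sum_{(v,a):\,C_i(v,a)=v'}x(u,v)_j(a).\tag{11}$$

We claim that

$$x\in V,\quad x\ge0,\quad\|x\|_0\le s\quad\Longrightarrow\quad\mathrm{cut}_U(\bar y)\ge|\bar y|/2.\tag{12}$$

Suppose not, and scale so that $|\bar y|=1$. Let $H_u$ be the entropy of the distribution $v\mapsto|x(u,v)|$. The distribution $\pi_{u,j}(v,a)=x(u,v)_j(a)$ has at most $s$ atoms. Apply the chain rule, and apply (9) to each nonzero block after normalizing it. This gives

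$$\frac1B\sum_j\mathrm{Ent}(\pi_{u,j})\ge H_u+\frac{\ln L}{B^2}\big(1-\mathrm{cut}_U(\bar y)\big)\ge H_u+\frac{\ln L}{2B^2}.$$

By (10) and (11), every word $u$ shorter than $T$ has a child whose entropy is at least $H_u+\kappa^{0.2}/3$. So some word has entropy at least $T\kappa^{0.2}/3>\ln W$, which is impossible. This proves (12).

**Step 4: the dictionary.** Define $c_U\in\mathbb R^n$ by

$$-2c_U^Tx=\mathrm{cut}_U(\bar y)-|\bar y|/2,$$

where the total and each marginal of $\bar y$ are read from fixed pair tables. Then $\|c_U\|\le n$, and $-2c_U^Tx\ge-m$ on $\mathcal X$. Let $\Pi$ be the orthogonal projector onto $V^\perp$, and set

$$\lambda=m/s,\qquad Q=\Lambda\Pi+(\lambda/n)I.$$

To choose $\Lambda$ we use an elementary fact. Let $a$ and $b$ be continuous functions on a compact set, with $b\ge0$ everywhere and $a\ge0$ wherever $b=0$. Then $a+\Lambda b\ge-\lambda$ for all large $\Lambda$.

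By (12), for large $\Lambda$ we have $\Lambda\|\Pi x\|^2-2c_U^Tx\ge-\lambda$ for all $U$ and all $x\in\mathcal X$ with $\|x\|_0\le s$. Every denser $x$ pays $\lambda\|x\|_0>m$. Hence $x=0$ solves (1) for every input $c_U$. It also solves (1) for every $c\le0$.

Let $o^\sigma=\mathbf 1-x^\sigma$. If $x\in V\cap\mathcal X$ and $(o^\sigma)^Tx=0$, then $x\in[0,1]\,x^\sigma$, because each coordinate in the support of $x^\sigma$ must equal $|\bar y|$. Apply the elementary fact twice more: first on the face $(o^\sigma)^Tx=0$ to enlarge $\Lambda$, and then on all of $\mathcal X$. We obtain $\Gamma>0$ such that

$$\Lambda\|\Pi x\|^2-c^Tx+\Gamma(o^\sigma)^Tx\ge-\max\{0,c^Tx^\sigma\}-2\lambda\tag{13}$$

for all $x\in\mathcal X$, $\|c\|\le n$ and $\sigma\in\mathcal M$. Fix any $R>n+\Gamma\sqrt n$. The family is now determined, independently of the relaxation.

**Step 5: the poor stationary point.** Identify $\theta$ with $c$. Take $z_0$ and $K$ from Proposition 4.1, and let $K'=\{c\in K:\|c\|\le n\}$. This set contains every $c_U$. It is the projection of a set $\{\zeta:M(\zeta)\succeq0\}$ in an affine space, with $M$ affine of order at most $N+n+1$.

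We use the factorization argument of [13], [14]. Restrict $\zeta$ to the affine hull of this set, and restrict $M$ to its range at a relative interior point. Slater's condition then holds. By duality, every affine function that is nonnegative on the set equals $\langle Y,M(\zeta)\rangle+y_0$ there, for some $Y\succeq0$ and $y_0\ge0$.

Suppose that $\frac14-2c^Tx^\sigma\ge0$ for all $c\in K'$ and $\sigma\in\mathcal M$. Evaluating at preimages of the points $c_U$ shows that the matrix

$$\tfrac14-2c_U^Tx^\sigma=\Big|\bigcup_j\sigma_j\cap\delta(U)\Big|-\tfrac14$$

has psd rank at most $N+n+2$. But $N\le\exp(\kappa^{1.2})$ and $r\ge\kappa^{1.21}$, so this contradicts Proposition 2.1 with $\varrho=3/4$. Hence $c^Tx^\sigma>1/8$ for some $c\in K'$ and $\sigma\in\mathcal M$.

Since $-\Gamma o^\sigma\in\mathcal C$ and $K$ is convex, $\theta=(c-\Gamma o^\sigma)/2$ lies in $K$. For this input,

$$l_\theta(x^\sigma)\le\lambda-c^Tx^\sigma,\qquad l^*_\theta\ge-c^Tx^\sigma-2\lambda,$$

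where the second inequality is (13). Therefore $f^*_\theta-l^*_\theta\le\lambda(k+3)$, while $E(z_0,\theta)-l^*_\theta\ge\frac18-\lambda$. Finally,

$$\rho(z_0,\theta)\ge\frac{1/8-\lambda}{\lambda(k+3)}=n^{1-o(1)}.\qquad∎$$

### D. Proof of Theorem 4.2

**Step 1: a limiting matrix inequality.** Take $\mathcal H$ from Proposition 4.1(iii). Put $m=n-1$ and index $x$ by $0,\dots,m$. For a symmetric $m\times m$ matrix $P$ and $a\in\mathbb R^m$, define $\theta^\varepsilon(P,a)=(Q,c)$ by

$$Q_{ij}=1-\tfrac{\varepsilon^2}2(P_{ii}+P_{jj}-2P_{ij}),\qquad c=(0,\varepsilon a),$$

where entries of $P$ with an index $0$ are zero. With $y=\varepsilon(x_1,\dots,x_m)$ and $\pi=\operatorname{diag}P$, the loss is

$$\big(\mathbf 1^Tx-\tfrac\varepsilon2\pi^Ty\big)^2+y^T\big(P-\tfrac{\varepsilon^2}4\pi\pi^T\big)y-2a^Ty.\tag{14}$$

Call $(P,a)$ *admissible* if $P\succeq0$ and $y^TPy-2a^Ty+\|y\|_0\ge0$ for all $y$. In that case, (14) shows that $\theta^\varepsilon(P+\delta I,a)\in\mathcal C$ for every $\delta>0$ and all small $\varepsilon$.

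Write $\mathcal H(\theta^\varepsilon)=H_0+\varepsilon H_1(a)+\varepsilon^2H_2(P)$, with $H_1$ and $H_2$ linear. Letting $\varepsilon\to0$ gives $H_0\succeq0$, so after a congruence $H_0=\operatorname{diag}(I,0)$. Using $\pm a$ for small $a$ shows that the lower right block of $H_1$ vanishes. Let $G(a)$ be the lower left block of $H_1(a)$, and $F(P)$ the lower right block of $H_2(P)$. After congruence by $\operatorname{diag}(I,\varepsilon^{-1}I)$, the matrix $\mathcal H(\theta^\varepsilon)$ tends to

$$\begin{pmatrix}I&G(a)^T\\G(a)&F(P)\end{pmatrix}.$$

This gives three facts.

(a) If $(P,a)$ is admissible, then $G(a)G(a)^T\preceq F(P)$.

(b) If $P\succ0$, then $F(P)\succ0$, because $\theta^\varepsilon(P,0)$ is interior to $\mathcal C$.

(c) If $P\succ0$ and $G(a)G(a)^T\prec F(P)$, then $\theta^\varepsilon(P,a)\in K$ for small $\varepsilon$.

**Step 2: a support that the relaxation misses.** For $S\subseteq[m]$, let $I_S$ be the coordinate projector onto $S$. For $i\in S$, put

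$$Z_{S,i}=G(e_i)^TF(I_S)^+G(e_i).$$

The pair $(I_S,a)$ is admissible whenever $a$ is supported on $S$ and $\|a\|_\infty\le1$. By (a), the range of $G(a)$ lies in that of $F(I_S)$, and $G(a)^TF(I_S)^+G(a)\preceq I$. Averaging over sign vectors on $S$ gives $\sum_{i\in S}Z_{S,i}\preceq I$.

Fix $1\le k<n$. We choose distinct indices $i_1,\dots,i_k$ in turn, using Lieb's theorem as in [25]. Write

$$S_t=[m]\setminus\{i_1,\dots,i_{t-1}\},\qquad Z_t=Z_{S_t,i_t},\qquad X_t=\sum_{j\le t}\log(Z_j+\delta I).$$

Since $|S_t|\ge n-k$, Proposition 2.2 and Jensen's inequality provide $i_t\in S_t$ with

$$\operatorname{tr}e^{X_t}\le\Big(\frac1{n-k}+\delta\Big)\operatorname{tr}e^{X_{t-1}}.$$

Suppose $\zeta\zeta^T\preceq Z_t$ for all $t$. Operator monotonicity of the logarithm gives $X_k\succeq k\log(\zeta\zeta^T+\delta I)$, so $\operatorname{tr}e^{X_k}\ge\|\zeta\|^{2k}$. Also $\operatorname{tr}e^{X_0}\le d$. Let $\delta\to0$ along a sequence on which the chosen indices are constant. For these indices,

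$$\zeta\zeta^T\preceq Z_t\ \text{ for all }t\le k\quad\Longrightarrow\quad\|\zeta\|^2\le\frac{d^{1/k}}{n-k}.\tag{15}$$

**Step 3: the instance.** Fix $0<\tau<1$ and $0<\beta<(1-\tau^2)(n-k)d^{-1/k}$. Let $v=\sum_t\tau^{t-1}e_{i_t}$, let $\Pi$ be the projector onto $v^\perp$, and put

$$P_\Lambda=\Lambda\Pi+\frac{vv^T}{\|v\|^4},\qquad a=\frac{\sqrt\beta\,v}{\|v\|^2}.$$

We claim that $G(a)G(a)^T\prec F(P_\Lambda)$ for some $\Lambda\ge1$.

Otherwise there are vectors $\xi_\Lambda$ with $\xi_\Lambda^TF(P_\Lambda)\xi_\Lambda=1\le\|G(a)^T\xi_\Lambda\|$. They are bounded, since $F(P_\Lambda)\succeq F(P_1)\succ0$. A limit point $\xi$ as $\Lambda\to\infty$ satisfies

$$\xi^TF(\Pi)\xi=0,\qquad\xi^TF(P_1)\xi\le1,\qquad\|G(a)^T\xi\|\ge1.$$

The linear functional $P\mapsto\xi^TF(P)\xi$ is nonnegative on $P\succeq0$ and vanishes at $\Pi$. So it equals $\gamma\,v^TPv$ with $0\le\gamma\le1$.

Every pair $(bb^T,b)$ is admissible, so (a) gives $G(b)^T\xi=0$ for $b\perp v$. Thus there is a vector $\zeta$ with $G(b)^T\xi=(b^Tv)\zeta$ for all $b$. Taking $b=a$ gives $\beta\|\zeta\|^2\ge1$.

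For every $t$ and every vector $\omega$, the Cauchy–Schwarz inequality gives

$$v_{i_t}^2(\zeta^T\omega)^2=\big(\x^TG(e_{i_t})\omega\big)^2\le\big(\xi^TF(I_{S_t})\xi\big)\,\omega^TZ_t\omega\le\frac{v_{i_t}^2}{1-\tau^2}\,\omega^TZ_t\omega.$$

So $(1-\tau^2)\zeta\zeta^T\preceq Z_t$ for all $t$. Then (15) gives $\beta\|\zeta\|^2<1$, a contradiction. This proves the claim.

By (c), $\theta=\theta^\varepsilon(P_\Lambda,a)$ lies in $K$ for small $\varepsilon$. By (14), $l^*_\theta\to-\beta$ as $\varepsilon\to0$. Take $y=\sqrt\beta\,v$, and choose $x_0$ to cancel the first square in (14). This vector has at most $k+1$ nonzero entries, and its loss also tends to $-\beta$. Hence $\liminf_{\varepsilon\to0}\rho(z_0,\theta)\ge\beta/(k+1)$. Letting $\beta$ increase to its bound and $\tau\to0$ proves the lower bound in (8).

**Step 4: the upper bound.** Put $Y=d/(6n^3)$ and $\varrho=1+n/(e\ln Y)$. Let $k\ge1$ satisfy $\varrho k<n$. A random set of size $\lfloor\varrho k\rfloor$ contains a given $k$-set with probability at least

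$$\big((\varrho-1)k/n\big)^k\ge\exp\big(-n/(e(\varrho-1))\big)=1/Y.$$

By a union bound, some $\lceil nY\rceil$ such sets cover all $k$-sets. Let $\mathcal F$ consist of these sets, for all such $k$, together with $[n]$. Then $|\mathcal F|\le2n^2Y$, so (5) has dimension at most $6n^3Y=d$. Every nonempty support of size $k$ lies in a member of $\mathcal F$ of size at most $\varrho k$.

Let $x^*$ solve (1). By (7), every second-order stationary point satisfies

$$E\le l_\theta(x^*)+\varrho\max\{1,\|x^*\|_0\}.$$

Its ratio is therefore at most $\varrho+1$, which proves the upper bound in (8). The asymptotic formula follows by taking $k=\lceil\ln d\rceil$ in the lower bound. ∎

### E. Proof of Theorem 4.3

By (7), the complete version of (5) is benign. For the lower bounds, we compare the order of a matrix inequality with the degree of its boundary, as in [26].

For a benign relaxation, Proposition 4.1 gives $\mathcal C=\{\theta\in\Theta:\mathcal H(\theta)\succeq0\}$. The polynomial $\det\mathcal H$ is nonzero, has degree at most $d$, and vanishes on the boundary of $\mathcal C$ in $\Theta$. On the other hand, $\mathcal C$ is defined by the inequalities

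$$\Delta_S:=\det\begin{pmatrix}|S|&c_S^T\\c_S&Q_{SS}\end{pmatrix}=\det Q_{SS}\,\big(|S|-c_S^TQ_{SS}^{-1}c_S\big)\ge0,\qquad S\ne\emptyset.$$

We show that each of them contributes to the boundary. Take $Q$ as in the theorem and $c=\gamma\sum_{i\in S}e_i$. If $|S'|=r$ and $|S'\cap S|=j$, then

$$\frac{c_{S'}^TQ_{S'S'}^{-1}c_{S'}}{|S'|}=\frac{\gamma^2}{1+\epsilon}\left[\frac jr\Big(1+\frac{\epsilon j}{1+\epsilon-\epsilon r}\Big)\right].$$

For $r>j$, the bracket is at most $(1-1/n)/(1-\epsilon n)<1$. For $r=j$, it exceeds $1$ and increases strictly with $j$. So $S'=S$ is its unique maximizer. For suitable $\gamma$ of either sign, only the inequality for $S$ is tight. Near these points, the boundary of $\mathcal C$ is a smooth piece of the hypersurface $\Delta_S=0$.

If $S=\{i\}$, then both factors of $\Delta_S=1-c_i^2$ divide $\det\mathcal H$.

If $|S|\ge2$, then $\Delta_S$ is a nondegenerate quadric in $c$. It is therefore irreducible for fixed $Q$, and also over the field of rational functions of $Q$. A factor depending only on $Q$ would divide the coefficient $-\det Q_{S\setminus i,S\setminus i}$ of $c_i^2$ for every $i\in S$. It could then involve no variable. So $\Delta_S$ is irreducible in both families. Since $\det\mathcal H$ vanishes on a smooth real hypersurface piece of its zero set, $\Delta_S$ divides $\det\mathcal H$.

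These factors are distinct, so $d\ge\sum_S\deg\Delta_S$. For fixed $Q$, every degree is $2$, which gives $d\ge2^{n+1}-2$. Over the standardized family, $\deg\Delta_S=|S|+1$, as the term of a full cycle in the determinant shows. Therefore

$$d\ge\sum_{S\ne\emptyset}(|S|+1)=(n+2)2^{n-1}-1.\qquad∎$$
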